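\documentclass[12pt]{article}
\usepackage{times,amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\numberwithin{equation}{section}
\newcommand{\1}{\mathbf{1}}

\begin{document}
\title{\textbf{On Curved Boundaries and a Monotone Glivenko-Cantelli Theorem for the Normalized Inverse-Gaussian Process}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove that the probability that a weighted uniform empirical distribution function stays below a concave boundary is Schur-concave in the weights. Among continuous, nondecreasing, unbounded boundaries on the half-line, only the concave ones have this property for all time horizons and total weights. It follows that the one-sided Berk-Jones and higher criticism distances decrease stochastically with the sample size. For a continuous base measure, they also decrease with the concentration parameter of the Dirichlet, normalized inverse-Gaussian and normalized generalized gamma processes. For the normalized inverse-Gaussian process we obtain a pathwise result. All concentration parameters can be realized from one Bessel process in such a way that a path which lies below a star-shaped boundary remains below it as the parameter increases. We also show that the finite sum approximation of Al Labadi and Zarepour is conservative for concave boundaries and improves with every added term. All these monotonicity results are one-sided, and an example shows that Schur-concavity can fail for two-sided bands.
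\end{abstract}

\section{Introduction}

A nonparametric prior is usually specified through a center $H$ and a parameter $a$ which is meant to govern the distance of the random distribution from $H$. This paper asks in what sense $a$ does so when it is finite. Throughout, $H$ is a continuous distribution function on $\mathbb R$, and a probability measure is identified with its distribution function.

We first recall the construction. Let $\rho>0$ satisfy $\int_0^\infty\rho(t)dt=\infty$ and $\int_0^\infty\min(1,t)\rho(t)dt<\infty$, and put $L(x)=\int_x^\infty\rho(t)dt$. Let $\Gamma_1<\Gamma_2<\cdots$ be the points of a unit rate Poisson process. Independently, let $(U_i)_{i\ge1}$ be i.i.d.\ uniform on $[0,1]$, and put $\theta_i=H^{-1}(U_i)$. The normalized series of Ferguson and Klass (1972) is
\begin{equation}
P_{H,a}=\sum_{i=1}^\infty p_i(a)\delta_{\theta_i},\qquad
p_i(a)=\frac{L^{-1}(\Gamma_i/a)}{\sum_{j}L^{-1}(\Gamma_j/a)}. \label{FK}
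\end{equation}
A density $\rho(t)\propto t^{-1-\sigma}e^{-t}$ gives the Dirichlet process for $\sigma=0$, and a normalized generalized gamma process for $0<\sigma<1$. The density $\rho(t)=(2\pi)^{-1/2}t^{-3/2}e^{-t/2}$ gives the normalized inverse-Gaussian process $\text{N-IGP}(a,H)$ of Lijoi, Mena and Pr\"unster (2005).

Al Labadi and Zarepour (2012) studied $\text{N-IGP}(a,H)$ as $a\to\infty$. They gave functional central limit theorems for the process and its quantiles, and a Glivenko-Cantelli theorem along $a=n^2c$. Zhang, Feng and Hu (2024) treat the large $a$ behavior of other normalized random measures. The reading of $a$ in this work is that increasing it makes closeness to $H$ more probable. A limit theorem does not establish this, and for the mass of a single set it is false (Remark 3).

The known comparisons at finite $a$ mainly concern expectations. Letac and Piccioni (2014) showed that Dirichlet means decrease in the convex order. Comparisons of this kind go back to Marshall and Proschan (1965); see also Pitman (2018). They do not order probabilities. Proschan (1965) did order probabilities, for weighted averages of symmetric log-concave variables. The summands $\1\{U_i\le t\}-t$ of an empirical process are neither symmetric nor log-concave.

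To describe our results, let $w=(w_i)$ be a finite or infinite probability sequence, and define
\begin{equation}
F_w(t)=\sum_i w_i\1\{U_i\le t\},\qquad
\Pi_g(w)=\Pr\{F_w(t)\le g(t)\ \text{for all } t\in[0,1]\}.
\end{equation}
Thus $P_{H,a}(x)=F_{p(a)}(H(x))$. We write $w\prec v$ if, for every $k$, the sum of the $k$ largest entries of $w$ is at most that of $v$. A function which reverses this order is \emph{Schur-concave}. The main result is that $\Pi_g$ is Schur-concave whenever $g$ is concave, and that concavity is necessary if the horizon and the total weight are allowed to vary.

The closest earlier work that we know concerns straight lines. For a line through the origin, $\Pi_g(w)$ does not depend on $w$ (Daniels, 1945; Tak\'acs, 1967). For a general line, De Vylder and Goovaerts (2000) conjectured, in the language of ruin theory, that equalizing the weights is favorable. Robert (2014) proved an integrated version, and Kim, Kim and Kim (2021) treated three claims. Our concern is with curved boundaries. These arise whenever a deviation is measured relative to its standard deviation, by a divergence, or on the quantile scale. The ballot formulas for lines are then unavailable, and our proof uses a scheduling argument instead.

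The paper is arranged as follows. Section 2 contains the comparison theorem and its application to (\ref{FK}). Section 3 deals with the quantile process. Section 4 gives the pathwise theorem for the normalized inverse-Gaussian process, which covers more boundaries than majorization can. Section 5 deals with the finite sum approximation. The proofs of Lemma \ref{L1} and Theorem \ref{T1} are in the appendix.

\section{Monotonicity Properties for Concave Boundaries}

By a \emph{concave boundary} we mean a continuous concave function $g:[0,1]\to[0,\infty)$ with $g(1)\ge1$. We associate with it the nondecreasing convex function
\[
\ell(z)=\min\{t\in[0,1]:g(t)\ge z\},\qquad 0\le z\le1.
\]
The following lemma describes what happens when weight is moved between two atoms.

\begin{lemma}\label{L1}
Let $g$ be a concave boundary and $n\ge2$. On the set of probability vectors of length $n$, the function
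\begin{equation}
w\mapsto \Pi_g(w)+(1-\ell(1))^{n-1}\sum_{i=1}^n\ell(w_i) \label{edge}
\end{equation}
is continuous, and it is concave on every segment along which only two coordinates vary. The same is therefore true of $\Pi_g$.
\end{lemma}

\begin{theorem}\label{T1}
\begin{enumerate}
\item[(i)] Let $g$ be a concave boundary, and let $w\prec v$ be finite or infinite probability sequences. Then $\Pi_g(w)\ge\Pi_g(v)$.
\item[(ii)] Let $g:[0,\infty)\to[0,\infty)$ be continuous, nondecreasing and unbounded. The probability
\begin{equation}
\Pr\Big\{\sum_{i=1}^nw_i\1\{TU_i\le t\}\le g(t)\ \text{for all }t\in[0,T]\Big\} \label{hor}
\end{equation}
is Schur-concave in $w\in[0,\infty)^n$ for every $n$ and every $T>0$ if and only if $g$ is concave.
\end{enumerate}
\end{theorem}

Replacing $U_i$ by $1-U_i$ gives the corresponding statement for staying above a convex boundary. Let $u_n=(1/n,\ldots,1/n)$, so that $F_{u_n}$ is the uniform empirical distribution function.

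\begin{corollary}\label{C1}
For every concave boundary $g$ and every $n\ge1$,
\[
\Pi_g(u_{n+1})-\Pi_g(u_n)\ge(1-\ell(1))^n\Big\{n\,\ell\Big(\frac1n\Big)-(n+1)\,\ell\Big(\frac1{n+1}\Big)\Big\}\ge0.
\]
Moreover, $\Pi_g(w)\le\Pi_g(u_n)$ if $w$ has at most $n$ nonzero entries, and $\Pi_g(w)\ge\Pi_g(u_n)$ if $\max_iw_i\le1/n$.
\end{corollary}

\begin{proof}
The function (\ref{edge}) is Schur-concave, as shown in the proof of Theorem \ref{T1}. Apply this to $u_{n+1}\prec(u_n,0)$, and use that $\ell$ is convex with $\ell(0)=0$. In the last two cases we have $u_n\prec w$ and $w\prec u_n$, respectively.
\end{proof}

We now turn to the priors. We abbreviate the event $\{P(x)\le g(H(x))$ for all $x\}$ by $\{P\le g(H)\}$.

\begin{theorem}\label{T2}
Let $P_{H,a}$ be given by (\ref{FK}), and suppose that $s\mapsto\log\rho(e^s)$ is concave. Then $\Pr\{P_{H,a}\le g(H)\}$ is nondecreasing in $a$ for every concave boundary $g$. This applies to the Dirichlet, normalized inverse-Gaussian and normalized generalized gamma processes.
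\end{theorem}

\begin{proof}
The function $L(e^s)=\int_s^\infty e^u\rho(e^u)du$ is the tail integral of a log-concave function, so it is log-concave. Hence $\psi(y)=\log L^{-1}(e^y)$, the inverse of a decreasing concave function, is concave. For $a<b$,
\[
\log\frac{L^{-1}(\Gamma_i/b)}{L^{-1}(\Gamma_i/a)}=\psi(\log\Gamma_i-\log b)-\psi(\log\Gamma_i-\log a)
\]
is therefore nondecreasing in $i$. So $p_i(b)-p_i(a)$ changes sign at most once, from negative to positive. Both sequences are decreasing and sum to one, which gives $p(b)\prec p(a)$. Since $H$ is continuous, $\Pr\{P_{H,a}\le g(H)\}=E\,\Pi_g(p(a))$, and Theorem \ref{T1} applies.
\end{proof}

\noindent\textbf{Example 1.} Let $q$ be positive and concave on $(0,1)$. Let $K(z,t)=z\log\frac zt+(1-z)\log\frac{1-z}{1-t}$. Consider the distances
\[
D_q(F)=\sup_{0<t<1}\frac{(F(t)-t)_+}{q(t)},\qquad
D_K(F)=\sup_{0<t<1}K\big(\max(F(t),t),t\big).
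\]
With $q(t)=\sqrt{t(1-t)}$, the first is the higher criticism statistic (Donoho and Jin, 2004), taken over the whole interval and without the factor $\sqrt n$. The second is the one-sided statistic of Berk and Jones (1979).

For $\epsilon\ge0$, the events $\{D_q\le\epsilon\}$ and $\{D_K\le\epsilon\}$ correspond to the boundaries $t+\epsilon q(t)$ and $\max\{z\le1:K(z,t)\le\epsilon\}$, extended continuously to $[0,1]$. The second boundary is concave because $K$ is jointly convex. The same argument covers the divergences of Jager and Wellner (2007).

Each of these distances is therefore stochastically nonincreasing in $n$ for the empirical distribution function, and in $a$ for the priors of Theorem \ref{T2}. Among all weightings of $n$ observations, equal weights make it stochastically smallest.

\medskip
\noindent\textbf{Remark 1.} For $0<\sigma<1$ and $\vartheta>0$, the two-parameter Poisson-Dirichlet weights are those of (\ref{FK}) with $\rho(t)=\sigma t^{-1-\sigma}e^{-t}/\Gamma(1-\sigma)$ and an independent gamma variable $a$ of shape $\vartheta/\sigma$ (Pitman and Yor, 1997, Proposition 21). So the conclusion of Theorem \ref{T2} also holds for this process as $\vartheta>0$ increases.

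\medskip
\noindent\textbf{Remark 2.} Read the $w_i$ as claims and $g(t)$ as capital plus premium income. Then (\ref{hor}) is a survival probability, conditional on the claims and their number. For affine $g$, averaging gives the inequality conjectured by De Vylder and Goovaerts (2000). Theorem \ref{T1}(ii) identifies the income functions for which more equal claims are always safer.

\medskip
\noindent\textbf{Remark 3.} Theorem \ref{T2} has no analogue for a single set. Let $P_{H,a}\sim\text{N-IGP}(a,H)$ and $H(A)=h$. By Lijoi, Mena and Pr\"unster (2005), $P_{H,a}(A)$ has density
\[
\frac{ae^ah(1-h)}{\pi}\,\frac{K_1(a\sqrt{m(z)})}{\sqrt{m(z)}\,\{z(1-z)\}^{3/2}},\qquad m(z)=\frac{h^2}{z}+\frac{(1-h)^2}{1-z},
\]
where $K_\nu$ is the modified Bessel function. For $h\le1/2$ we have $m(z)\ge1/\{4(1-z)\}$, so dominated convergence gives
\[
\lim_{h\to0}\frac{\Pr\{P_{H,a}(A)>h+\epsilon\}}h=\frac{ae^a}\pi\int_\epsilon^1\frac{K_1(a/\sqrt{1-z})}{z^{3/2}(1-z)}dz.
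\]
As $\epsilon\to0$, this is asymptotic to $2ae^aK_1(a)/(\pi\sqrt\epsilon)$. The derivative of $ae^aK_1(a)$ is $ae^a(K_1(a)-K_0(a))>0$. Thus, for any $a<b$, there are $A$ and $\epsilon>H(A)$ for which a deviation larger than $\epsilon$ is more probable under $b$ than under $a$.

\medskip
\noindent\textbf{Remark 4.} Theorem \ref{T1} does not extend to general two-sided convex bands. Consider the band $|F_w(t)-t|\le1/9+t/2$. The first atom must occur by time $2/9$, so its weight is at most $4/9$. Hence the band has probability zero for $w=(1/2,1/2)$. For $w=(1/3,2/3)$, it contains $F_w$ whenever $4/27<U_1<2/9$ and $16/27<U_2<8/9$.

\section{Monotonicity Properties of the Quantile Process}

Theorem \ref{T2} also controls the quantile process $Q_{H,a}=\sqrt a\,(P^{-1}_{H,a}-H^{-1})$. A horizontal shift of $H$ becomes a curved boundary on the uniform scale.

\begin{corollary}\label{C2}
Let $\rho$ be as in Theorem \ref{T2}, and let $H$ have a log-concave density $h$ supported on a bounded interval. Then each of
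\[
\sup_{0<u<1}\big\{H^{-1}(u)-P_{H,a}^{-1}(u)\big\}\quad\text{and}\quad
\sup_{0<u<1}\big\{P_{H,a}^{-1}(u)-H^{-1}(u)\big\}
\]
is stochastically nonincreasing in $a$.
\end{corollary}

\begin{proof}
Both variables are nonnegative. The first is at most $\epsilon\ge0$ if and only if $P_{H,a}(x)\le H(x+\epsilon)$ for all $x$. Almost surely, this is the event $\{P_{H,a}\le g(H)\}$ with $g(t)=H(H^{-1}(t)+\epsilon)$, extended continuously to $[0,1]$. At $t=H(x)$ the derivative of $g$ is $h(x+\epsilon)/h(x)$, which is nonincreasing by log-concavity. So $g$ is a concave boundary. The second assertion follows by reflecting the real line.
\end{proof}

By Corollary \ref{C1}, the same conclusion holds for the sample quantile function as the sample size increases.

\section{A Monotone Glivenko-Cantelli Theorem for the Normalized Inverse-Gaussian Process}

The results so far compare probabilities, one boundary at a time. For the normalized inverse-Gaussian process there is a single coupling which works for all boundaries and all $a$. Call $g:(0,1]\to[0,\infty]$ \emph{star-shaped} if $g(t)/t$ is nonincreasing. Every concave boundary is star-shaped.

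\begin{theorem}\label{T3}
There are random distribution functions $(F_a)_{a>0}$ on $[0,1]$, defined on one probability space, such that $P_{H,a}=F_a\circ H\sim\text{\rm N-IGP}(a,H)$ and the following statements hold almost surely.
\begin{enumerate}
\item[(i)] For every $t\in(0,1]$, the ratio $\Lambda_a(t)=\sup_{t\le u\le1}F_a(u)/u$ is nonincreasing in $a$.
\item[(ii)] For every star-shaped $g$ and all $a<b$, $F_a\le g$ implies $F_b\le g$. In particular, the least concave majorant of $F_a$ and the distances in Example 1 are nonincreasing in $a$.
\item[(iii)] $\sup_x|P_{H,a}(x)-H(x)|\to0$ as $a\to\infty$ through all real values.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $S(t)$ be the first time at which a Brownian motion with unit drift, started at zero, exceeds $t$. This is the subordinator with L\'evy density $(2\pi)^{-1/2}x^{-3/2}e^{-x/2}$. By time reversal,
\begin{equation}
F(u)=1-S\big((a(1-u))-\big)/S(a),\qquad 0\le u\le1, \label{rev}
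\end{equation}
is a normalized inverse-Gaussian process with parameter $a$ and uniform base measure.

We use the following classical fact (see Bertoin, Chaumont and Pitman, 2003). Given $S(a)=T$, the distance of the Brownian motion from the level $a$ during $[0,T]$ has the law of the norm of a three-dimensional Brownian bridge from $(a,0,0)$ to the origin. The drift disappears under this conditioning.

Put $\kappa=T/a^2$. Let $W$ be a standard three-dimensional Brownian motion, and put $e_1=(1,0,0)$. Comparing means and covariances shows that the bridge at time $T(1-y)$, divided by $a$, has the law of the process $y\{e_1+W(\kappa(1/y-1))\}$, $0<y\le1$. Write $R=|e_1+W|$, a three-dimensional Bessel process started at one. Then, given $S(a)=T$, the function (\ref{rev}) has the law of
\begin{equation}
F^{\kappa}(u)=\max\big\{y\in[0,1]:\ yR(\kappa(1/y-1))\le u\big\}. \label{bes}
\end{equation}
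Here the product is defined to be zero at $y=0$. This makes it continuous, since $R(s)/s\to0$ as $s\to\infty$.

The variable $S(a)/a^2$ has mean $1/a$ and density
\begin{equation}
(2\pi)^{-1/2}e^a\kappa^{-3/2}\exp\{-1/(2\kappa)-a^2\kappa/2\},\qquad\kappa>0. \label{kap}
\end{equation}
These densities decrease in the likelihood ratio order as $a$ increases. Let $\kappa_a$ be the quantile function of (\ref{kap}) evaluated at one uniform variable, independent of $R$. Then $\kappa_a$ is nonincreasing in $a$ and tends to zero almost surely. Define $F_a=F^{\kappa_a}$, which has the required law.

To prove (i), fix $x\ge1$ and put $\zeta_x=\inf\{s:R(s)\le1/x\}$. The supremum defining $\Lambda_a(t)$ is attained, because $F_a$ is upper semicontinuous. By (\ref{bes}), $\Lambda_a(t)\ge x$ if and only if there are $u\in[t,1]$ and $y\in[xu,1]$ with $yR(\kappa_a(1/y-1))\le u$. This implies $y\ge xt$ and $R(\kappa_a(1/y-1))\le1/x$. Conversely, for any $y\le1$ with these two properties we may take $u=y/x$. Hence
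\begin{equation}
\Lambda_a(t)\ge x\quad\Longleftrightarrow\quad \zeta_x\le\kappa_a\Big(\frac1{xt}-1\Big). \label{key}
\end{equation}
The time $\zeta_x$ does not depend on $a$, and neither side holds if $xt>1$. Since $\Lambda_a\ge1$ and $\kappa_a$ is nonincreasing, (i) follows.

If $F_a\le g$ and $g$ is star-shaped, then $\Lambda_a(t)\le g(t)/t$ for all $t$. Therefore $F_b(t)\le t\Lambda_b(t)\le t\Lambda_a(t)\le g(t)$. This proves (ii).

Finally, (\ref{bes}) gives
\[
\sup_u|F^\kappa(u)-u|\le\sup_y\big|yR(\kappa(1/y-1))-y\big|=\sup_{s\ge0}\frac{\kappa\,|R(s)-1|}{\kappa+s}.
\]
The right side tends to zero with $\kappa$, because $R$ is continuous, $R(0)=1$ and $R(s)/s\to0$. This proves (iii).
\end{proof}

\noindent\textbf{Remark 5.} Theorem \ref{T3} reaches boundaries for which Schur-concavity fails. The function $g(t)=\max(2/5,2t)$ is star-shaped, but formula (\ref{two}) in the appendix gives $\Pi_g(1/2,1/2)=1/2$ and $\Pi_g(3/5,2/5)=3/5$.

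\medskip
\noindent\textbf{Remark 6.} Let $\bar\Phi$ be the standard normal tail. The standard formula $\Pr\{\zeta_x\le s\}=(2/x)\bar\Phi((1-1/x)/\sqrt s)$ and (\ref{key}) give the exact law of the ratio statistic of R\'enyi (1953) for this prior:
\[
\Pr\{\Lambda_a(t)\ge x\}=\frac2x\,E\,\bar\Phi\left(\frac{x-1}{x}\sqrt{\frac{xt}{(1-xt)\kappa_a}}\right),\qquad 1<x<1/t.
\]
A related idea, of obtaining a whole family of partitions from one Brownian path by varying a drift, is due to Bertoin (2000).

\section{Monotonicity of the Finite Sum Approximation}

Let $G_n(x)=\Pr\{S(a/n)>x\}$, with $S$ as in Section 4. Al Labadi and Zarepour (2012) proposed to simulate $\text{N-IGP}(a,H)$ by
\[
P_{n,H,a}=\sum_{i=1}^n\frac{G_n^{-1}(\Gamma_i/\Gamma_{n+1})}{\sum_{j=1}^nG_n^{-1}(\Gamma_j/\Gamma_{n+1})}\,\delta_{\theta_i}.
\]
The next theorem determines the sign of the error made when a boundary probability is computed in this way.

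\begin{theorem}\label{T4}
Let $P_{H,a}\sim\text{\rm N-IGP}(a,H)$, and let $g$ be a concave boundary. For every $n\ge1$,
\[
\Pr\{P_{n,H,a}\le g(H)\}\le\Pr\{P_{n+1,H,a}\le g(H)\}\le\Pr\{P_{H,a}\le g(H)\}.
\]
The left side converges to the right side if the law of $\sup_x\{P_{H,a}(x)-g(H(x))\}$ has no atom at zero.
\end{theorem}

\begin{proof}
The numerators in $P_{n,H,a}$ are the order statistics of $n$ independent copies of $S(a/n)$.

We use the preservation theorem of Proschan and Sethuraman (1977). Suppose that densities $(f_\gamma)_{\gamma>0}$ on $(0,\infty)$ form a convolution semigroup, and that $f_\gamma(x)$ is totally positive of order two in $(\gamma,x)$. Let $\phi$ be bounded, measurable and Schur-concave. The theorem states that, for independent $X_i\sim f_{\gamma_i}$, the expectation $E\phi(X_1,\ldots,X_m)$ is Schur-concave in $(\gamma_1,\ldots,\gamma_m)$.

The densities of $S(\gamma)$ satisfy these hypotheses, since the only factor involving both variables is $\exp\{-\gamma^2/(2x)\}$. Take $\phi(x)=\Pi_g(x/\sum_ix_i)$, which is Schur-concave by Theorem \ref{T1} and continuous by Lemma \ref{L1}. Compare $au_{n+1}$ with positive parameter vectors of sum $a$ which tend to $(au_n,0)$. This gives the first inequality.

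Next, let $p$ be the ranked normalized jumps of $S$ on $[0,a]$. Let $w^{(n)}$ be the normalized increments of $S$ over $n$ equal subintervals. The entries of $w^{(n)}$ are obtained by merging those of $p$, so $p\prec w^{(n)}$. Theorem \ref{T1} gives the second inequality.

For the convergence, label the subintervals in decreasing order of their largest jumps. For fixed $k$ and large $n$, the $k$ largest jumps lie in different subintervals. Then $w_i^{(n)}\ge p_i$ for $i\le k$, and so $\sup_t|F_{w^{(n)}}(t)-F_p(t)|\le\sum_{i>k}p_i$. Thus $F_{w^{(n)}}\to F_p$ uniformly, almost surely, and the last assertion follows.
\end{proof}

In particular, for the distances in Example 1 and Corollary \ref{C2}, the quantiles under $P_{n,H,a}$ are upper bounds for the quantiles under $P_{H,a}$. These bounds are nonincreasing in $n$.

\section{Concluding Remarks}

Theorem \ref{T1} applies to any two discrete priors with i.i.d.\ atoms from $H$, independent of the weights, whose weights can be coupled in the majorization order. No formula for their finite-dimensional distributions is needed.

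Two questions remain open here. Remark 4 rules out a two-sided theorem for arbitrary weights and convex bands, but it does not decide whether $\text{N-IGP}(a,H)$ itself concentrates monotonically in every such band. Also, the proof of Theorem \ref{T3} relies on Brownian time inversion, and we have not determined which other priors admit such a coupling.

\section*{Appendix}

\noindent\textbf{Proof of Lemma \ref{L1}:}
We rewrite the event as a threshold cascade of the kind used for epidemics by Sellke (1983). Concavity of the expected size of a cascade in its seed is closely related to the submodularity theorem of Mossel and Roch (2010). Here we need concavity on the event that the largest seed activates everyone. We obtain it by a pairwise interchange, a standard device in scheduling.

\medskip
\noindent\emph{Step 1: the cascade.}
Replacing $g$ by $\min(g,1)$ changes neither $\Pi_g$ nor $\ell$, and makes $g$ nondecreasing. The function $\ell$ is convex, nondecreasing and left-continuous, hence continuous on $[0,1]$. So
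\[
r(y)=1-\ell(1-y)
\]
is a continuous, concave, nondecreasing map of $[0,1]$ into itself, with $r(1)=1$.

Put $V_i=1-U_i$. These variables are almost surely distinct. We have $F_w\le g$ if and only if $U_i\ge\ell(F_w(U_i))$ for all $i$, that is,
\begin{equation}
V_i\le r\Big(\sum_{j:\,V_j<V_i}w_j\Big)\quad\text{for all }i. \tag{A.1}\label{casc}
\end{equation}
Equality in any of these conditions has probability zero. Dominated convergence therefore shows that $\Pi_g$ is continuous.

Start with no active index. An index $i$ may be activated when $V_i\le r(y)$, where $y$ is the total weight already active. Since $r$ is nondecreasing, the final active set does not depend on the order of activation. If (\ref{casc}) holds, all indices can be activated in increasing order of $V_i$. If it fails at $i$, then no index $j$ with $V_j\ge V_i$ can ever be activated. So (\ref{casc}) is the event that all indices become active.

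By symmetry, it suffices to vary $w_1$ and $w_2$. Fix $s=w_1+w_2$ and the weights indexed by $I=\{3,\ldots,n\}$. For $0\le c\le s$, run the cascade within $I$, with an extra weight $c$ active from the start. Its final total weight is
\[
Y(c)=\min\Big\{y\in[0,1]:\ c+\sum_{i\in I}w_i\1\{V_i\le r(y)\}\le y\Big\}.
\]
Put $Z(c)=r(Y(c))$, which is nondecreasing in $c$. Let $\mathcal A=\{Y(s)=1\}$ be the event that the seed $s$ activates all of $I$.

In the full cascade, activate the indices of $I$ whenever possible, and use $1$ or $2$ only when this stops. All indices become active if and only if $\mathcal A$ occurs and
\[
\big(V_1\le Z(0),\ V_2\le Z(w_1)\big)\quad\text{or}\quad\big(V_2\le Z(0),\ V_1\le Z(w_2)\big).
\]
These two rectangles intersect in $[0,Z(0)]^2$. Integrating over $V_1$ and $V_2$ gives
\begin{equation}
\Pi_g(w)=E\big[\1_{\mathcal A}\,Z(0)\{Z(w_1)+Z(w_2)-Z(0)\}\big]. \tag{A.2}\label{rep}
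\end{equation}

\medskip
\noindent\emph{Step 2: a random walk.}
Suppose that all weights are multiples of $1/N$. Put $J=Ns$ and $r_k=r(k/N)$. For $i\in I$, let $K_i$ be the least $k\in\{0,\ldots,N\}$ with $V_i\le r_k$. The $K_i$ are independent. By concavity,
\begin{equation}
\Pr\{K_i=k\}=r_k-r_{k-1}\quad\text{is nonincreasing for }1\le k\le N. \tag{A.3}\label{dec}
\end{equation}
Define
\[
m_k=N\sum_{i\in I}w_i\1\{K_i=k\},\qquad X_k=k-m_0-\cdots-m_k,\qquad \tau_j=\min\{k:X_k\ge j\}.
\]
The walk $X$ is integer-valued, starts at $X_0\le0$, increases by at most one at each step, and ends at $X_N=J$. Thus $X_{\tau_j}=j$ for $0\le j\le J$. Also $Z(j/N)=r_{\tau_j}$ and $\mathcal A=\{\tau_J=N\}$.

Let $\mathcal F_k$ be generated by the sets $\{i:K_i=l\}$, $l\le k$. Fix $1\le j\le J-1$, and write
\[
\tau=\tau_{j-1},\qquad\Delta_1=\tau_j-\tau_{j-1},\qquad\Delta_2=\tau_{j+1}-\tau_j.
\]
We claim that
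\begin{equation}
E[\1_{\mathcal A}\,r_{\tau+\Delta_1}\mid\mathcal F_\tau]\ge E[\1_{\mathcal A}\,r_{\tau+\Delta_2}\mid\mathcal F_\tau]. \tag{A.4}\label{claim}
\end{equation}

\medskip
\noindent\emph{Step 3: proof of (\ref{claim}).}
At time $\tau$, open a red queue and a blue queue, each containing one unit. At step $k+1$, choose a nonempty queue using only $\mathcal F_k$. Remove one unit from it, and add $m_{k+1}$ units to that same queue. Whatever the choices, the two queues together contain $j+1-X_k$ units at time $k$. The procedure therefore ends at time $\tau_{j+1}$.

Define the reward to be $\1_{\mathcal A}\,r_{\tau+D}$, where $D$ is the number of steps at which red is chosen. The \emph{red-first} rule chooses red whenever the red queue is nonempty, and it gives $D=\Delta_1$. The blue-first rule gives $D=\Delta_2$. It is thus enough to show that the red-first rule maximizes the conditional expected reward.

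We prove this from every history at time $k$, by backward induction on $k\le N$. There is nothing to prove if one queue is empty, since it then stays empty. Suppose that both are nonempty, and let $d\ge1$ be the length of the red queue. Then $X_k\le j-1$, so $X_{k+1}\le j$ and $k+2\le\tau_{j+1}\le N$.

By the induction hypothesis, the best rule which chooses red at step $k+1$ is the red-first rule. The best rule which chooses blue at step $k+1$ is
\begin{center}
(a) blue, then red, then red-first.
\end{center}
We compare it with the admissible rule
\begin{center}
(b) red, then blue, then red-first.
\end{center}
Rule (b) starts with red, so it is no better than the red-first rule. It remains to show that (a) is no better than (b).

Let $B=\{i\in I:K_i\in\{k+1,k+2\}\}$. Let $\mathcal G$ be generated by $B$ and by the values $K_i$, $i\notin B$. This $\sigma$-field contains $\mathcal F_k$ and determines $X_l$ for every $l\ne k+1$. Since $X_{k+1}\le j<J$, it also determines $\mathcal A$.

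At time $k+2$, both rules have made the same number of red choices. The red queue has length $d-1+m_{k+2}$ under (a), and $d-1+m_{k+1}$ under (b). From a red queue of length $d'$, the red-first rule makes exactly
\[
\min\{l\ge0:X_{k+2+l}-X_{k+2}\ge d'\}
\]
further red choices. Given $\mathcal G$, the reward is therefore the same nondecreasing function of $d'$ under both rules.

By (\ref{dec}), given $\mathcal G$, the members of $B$ independently satisfy $K_i=k+1$ with probability at least $1/2$. Hence $m_{k+1}$ is conditionally stochastically larger than $m_{k+2}$. So (a) is no better than (b). This completes the induction and proves (\ref{claim}).

\medskip
\noindent\emph{Step 4: concavity.}
Since $r$ is concave, $r_{\tau+\Delta_1}+r_{\tau+\Delta_2}\ge r_\tau+r_{\tau+\Delta_1+\Delta_2}$. Together with (\ref{claim}), this gives
\begin{equation}
E\big[\1_{\mathcal A}\{2r_{\tau_j}-r_{\tau_{j-1}}-r_{\tau_{j+1}}\}\mid\mathcal F_\tau\big]\ge0. \tag{A.5}\label{conc}
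\end{equation}
Let $\mathcal B=\{V_i\le r(0)$ for all $i\in I\}$. Both $\mathcal B$ and $Z(0)$ are $\mathcal F_\tau$-measurable. By (\ref{conc}), the function
\[
f(c)=E[\1_{\mathcal A\setminus\mathcal B}\,Z(0)Z(c)]
\]
is concave on the grid $\{0,1/N,\ldots,s\}$.

The event $\mathcal B$ has probability $r(0)^{n-2}$. On this event $\mathcal A$ occurs and $Z(c)=r(1-s+c)=1-\ell(s-c)$. So (\ref{rep}) becomes
\[
\Pi_g(w)=f(w_1)+f(w_2)-f(0)+r(0)^{n-2}r(1-s)\{2-r(1-s)-\ell(w_1)-\ell(w_2)\}.
\]
Now $r(1-s)\ge r(0)=1-\ell(1)$, and $\ell(w_1)+\ell(s-w_1)$ is convex in $w_1$. It follows that (\ref{edge}) is concave in $w_1$ on the grid, with $w_2=s-w_1$. Since $N$ can be replaced by any of its multiples, continuity extends this to all real weights. Subtracting the convex sum in (\ref{edge}) gives the assertion for $\Pi_g$. \hfill$\square$

\bigskip
\noindent\textbf{Proof of Theorem \ref{T1}:}
(i) Suppose first that $w$ and $v$ are finite, and add zeros to make their lengths equal. Then $w$ is obtained from $v$ by permutations and finitely many operations, each of which moves two coordinates towards each other while preserving their sum (Marshall, Olkin and Arnold, 2011, Lemma 2.B.1). Both $\Pi_g$ and (\ref{edge}) are symmetric, and they are concave along such moves by Lemma \ref{L1}. Hence both are Schur-concave.

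In general, arrange $w$ and $v$ in decreasing order. Fix $\epsilon>0$, and choose $m$ so that $\sum_{i>m}w_i\le\epsilon$ and $\sum_{i>m}v_i\le\epsilon$. Form $v'$ by deleting the entries of $v$ after the $m$th and adding their sum to $v_1$. Form $w'$ by replacing the entries of $w$ after the $m$th with finitely many equal entries which have the same sum and do not exceed $w_m$.

Then $w'\prec v'$. Moreover, $|F_{w'}-F_w|\le\epsilon$ and $|F_{v'}-F_v|\le\epsilon$. Since $g+\epsilon$ is a concave boundary,
\[
\Pi_g(v)\le\Pi_{g+\epsilon}(v')\le\Pi_{g+\epsilon}(w')\le\Pi_{g+2\epsilon}(w).
\]
Letting $\epsilon\downarrow0$ proves (i).

(ii) Let $g$ be concave, and put $M=\sum_iw_i$. The probability (\ref{hor}) is one if $M=0$, and zero if $M>g(T)$. Otherwise, apply (i) to the weights $w/M$ and the boundary $t\mapsto g(Tt)/M$.

Conversely, put $\ell(z)=\min\{t\ge0:g(t)\ge z\}$ for $z\ge0$. Take $n=2$, $s=w_1+w_2$ and $T>\ell(s)$. The event in (\ref{hor}) says that $TU_1\ge\ell(w_1)$, $TU_2\ge\ell(w_2)$ and $T\max(U_1,U_2)\ge\ell(s)$. Its probability is
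\begin{equation}
T^{-2}\{T-\ell(s)\}\{T+\ell(s)-\ell(w_1)-\ell(w_2)\}. \tag{A.6}\label{two}
\end{equation}
Schur-concavity therefore forces $\ell(w_1)+\ell(w_2)\ge2\ell(s/2)$ for all $w_1,w_2\ge0$. Being monotone and midpoint convex, $\ell$ is convex. Hence the set
\[
\{(t,z):t\ge0,\ 0\le z\le g(t)\}=\{(t,z):z\ge0,\ t\ge\ell(z)\}
\]
is convex, and $g$ is concave. \hfill$\square$

\end{document}
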